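# Counting the Hidden Subtypes Needed to Mimic Mutual Exclusivity of Cancer Mutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutually exclusive alterations are read as evidence that genes share a pathway. They can also arise without any interaction, in cohorts that mix tumor subtypes and mutation burdens. We ask how many hidden subtypes are needed to reproduce exactly the mutual exclusivity model of Szczurek and Beerenwinkel. Within a subtype, genes are altered independently given an unobserved burden, at rates that are arbitrary nondecreasing functions of it. We consider patterns on $n$ genes with positive coverage, impurity strictly between 0 and 1, and error rates that sum to less than 1. If $n\ge3$ and errors are absent or have known rates, exactly $n$ subtypes are needed, even when all genes are positively correlated. With unknown error rates, the answer is still $n$ under an explicit condition. This condition covers all balanced patterns with $n\ge4$, coverage at least 0.3, impurity at most 0.2, false positive rate at most 0.05 and false negative rate at most 0.1. Without it, a topological argument shows that at least $\lfloor n/2\rfloor$ subtypes are needed. Thus burden alone never mimics a pattern on four genes, although it can on three. Finally, for balanced patterns with impurity and false positive rate of order $1/n$, and for $r$ up to a constant fraction of $n$, order $\sqrt r$ patients are necessary and sufficient to reject all models with $r$ subtypes.

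## Author Summary

Any mutual exclusivity pattern can be dismissed by postulating unknown kinds of tumors that favor different genes. We measure how many kinds such an explanation must postulate. For a standard model of noisy patterns, it needs at least about half as many kinds as there are genes, and often one kind per gene. This holds even if each kind may respond to mutation burden in its own, arbitrary increasing way.

## Introduction

Alterations of genes in one cancer pathway often avoid each other across patients, and such patterns are used to discover pathways [1]. Szczurek and Beerenwinkel [2] described them by a generative model with coverage, impurity, false positives and false negatives. They tested it against a null model in which genes are independent and all patients are alike.

Later work showed that the choice of null model matters. Canisius and colleagues [3] accounted for tumor-specific alteration rates, and van de Haar and colleagues [4] traced much of the observed exclusivity to subtype and mutation load. Corrections of this kind rely on recorded subtypes or on a fitted model of burden. They leave open whether unrecorded subtypes, or another dependence on burden, could explain a pattern.

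Two bodies of theory come close to this question. The first concerns subtypes without burden, that is, mixtures of product distributions. The number of components can be bounded from below by tensor rank or by counting modes [5,6]. In particular, a fully covered pattern is a tangent tensor, which has rank $n$ [5]. These bounds do not survive the addition of burden, because one subtype then contains arbitrarily many product distributions. The second concerns burden without subtypes, known in psychometrics as the monotone unidimensional latent variable model. It implies conditional association [7,8], the most restrictive of the observable properties commonly used to check it [9].

Here, we treat both sources of heterogeneity together. We are not aware of earlier bounds on the number of subtypes in this setting. First, we determine this number exactly for patterns without errors or with known error rates. Next, we turn to unknown error rates. We obtain the exact number under an explicit condition on the false positives, and a lower bound of $\lfloor n/2\rfloor$ without that condition. This bound applies even to patterns that are conditionally associated, so it goes beyond [7,8] already for a single subtype. Finally, we find the order of the sample size needed to reject $r$ subtypes for long, sparse, balanced patterns.

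## Results

### Modeling mutual exclusivity and hidden subtypes

Let $Y\in\{0,1\}^n$ record the observed alterations of one patient. A dataset consists of $m$ independent patients.

We use the model of [2], with gene-specific parameters. A patient is covered with probability $\gamma$, and uncovered patients have no true alterations. In a covered patient, one exclusive gene $H$ is altered, with $P(H=g)=w_g$. Every other gene $g$ is altered independently with probability $\delta_g$. The status of each gene $g$ is then recorded independently, with false positive rate $\alpha_g$ and false negative rate $\beta_g$. We call the law of $Y$ a *pattern*, and assume throughout that

$$0<\gamma\le1,\qquad w_g>0,\qquad 0<\delta_g<1,\qquad \alpha_g,\beta_g\ge0,\qquad\alpha_g+\beta_g<1 .$$

A pattern is *balanced* if no parameter depends on $g$, as in [2]. We write

$$\Delta_g=\delta_g(1-\alpha_g-\beta_g),\quad d_g=\alpha_g+\Delta_g,\quad c_g=w_g(1-\beta_g-d_g),\quad \lambda_g=\frac{\Delta_g}{c_g}=\frac{\delta_g}{w_g(1-\delta_g)} .$$

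All four quantities are positive.

In a *model with $r$ subtypes*, each patient has a hidden subtype $J\in\{1,\dots,r\}$ and a hidden real burden $\Theta$, with any joint law. Given these, the $Y_g$ are independent, and $Y_g=1$ with probability $X_g=\xi_{Jg}(\Theta)$. The only assumption on the functions $\xi_{jg}:\mathbb R\to[0,1]$ is that they are nondecreasing. Let $\mathcal S_r$ be the set of resulting laws of $Y$.

This class is closed under the errors described above. Already $\mathcal S_1$ contains the independence model of [2] and all logistic models with a gene effect and a random patient effect.

The *subtype number* $s$ of a pattern is the least $r$ such that the pattern lies in $\mathcal S_r$. We always have $s\le n$. To see this, draw $H$ for every patient and take it as the subtype, and take the indicator of coverage as the burden.

### Mimicking patterns without errors or with known error rates

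Negative correlations are an obvious obstacle to a small $s$, but patterns need not have any. In a balanced pattern,

$$\operatorname{Cov}(Y_g,Y_h)=\gamma c^2\left[(1-\gamma)(1+\lambda)^2-1\right]. \tag{1}$$

For $n=10$, $\delta=0.08$ and $\gamma\le0.6$, which includes settings simulated in [2], all pairs of genes co-occur more often than by chance. Nevertheless, no subtype can be saved.

**Theorem 1.** *Let $n\ge3$.*

*(a) If at least three genes have $\alpha_g=0$, and in particular if there are no errors, then $s=n$.*

*(b) Let the error rates be arbitrary but known. That is, require the subtype model to describe true alterations, which are then recorded with the error rates of the pattern. Then exactly $n$ subtypes are needed.*

### Mimicking patterns with unknown error rates

When the error rates are unknown, the competing model may assign rates below $\alpha_g$, and it can profit from doing so. For $g\ne h$, define

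$$\sigma_{gh}=1+\sum_{i\ne g,h}\frac{c_i}{d_i},\qquad \Phi_{gh}=\frac{1-\gamma}{\gamma}\,\bigl(\sigma_{gh}\lambda_g\lambda_h+\lambda_g+\lambda_h\bigr)\prod_{i\ne g,h}\frac{\alpha_i}{d_i}.$$

**Theorem 2.** *Let $n\ge3$. If $\Phi_{gh}<1$ for all $g\ne h$, then $s=n$. For a balanced pattern, this condition holds in each of the following cases:*

*(a) $n\ge4$ and $4\eta(1+4\eta)(1-\gamma)\le\gamma$, where $\eta=\alpha/[(1-\delta)(1-\alpha-\beta)]$;*

*(b) $\gamma,\delta,\alpha,\beta$ are fixed and $n$ is large enough.*

The thresholds for high quality patterns in [2] are coverage 0.3 and impurity 0.2. If $\gamma\ge0.3$, $\delta\le0.2$, $\alpha\le0.05$ and $\beta\le0.1$, then $\eta<0.074$ and $4\eta(1+4\eta)<0.39<3/7$. Hence (a) applies to all such balanced patterns with $n\ge4$.

Some condition is necessary. The balanced pattern with $n=3$, $\gamma=0.2$, $\delta=0.08$, $\alpha=0.1$ and $\beta=0$ has $s=1$ (Text S1). No amount of data can distinguish it from an effect of burden. The next result limits this phenomenon for all parameter values.

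**Theorem 3.** *Every pattern satisfies $s\ge\lfloor n/2\rfloor$. More precisely, let $r\ge1$ and $n\ge2r+2$. For each law in $\mathcal S_r$ there is a set of at most four genes whose probability of being jointly altered differs from that under the pattern by at least*

$$\kappa=\frac{\gamma\,(\min_g\Delta_g)^2(\min_g c_g)^2}{144\,(1+\nu)^2},\qquad\text{where } \nu=\max_g\frac1{\lambda_g}.$$

A law is *conditionally associated* if any two nondecreasing functions of a set of genes have nonnegative covariance, given any event of positive probability that is determined by the other genes [8]. Theorem 3 cannot be derived from violations of this property.

**Proposition 4.** *Fix $n$ and all parameters except $\gamma$, with every $\alpha_g>0$. For all sufficiently small $\gamma$, the pattern is conditionally associated. If it is also balanced, then $s=1$ for $n=3$ and $s=2$ for $n=4$.*

The bound $\lfloor n/2\rfloor$ is therefore attained for three and four genes. Four is the smallest size at which every pattern can be distinguished from burden. Moreover, a conditionally associated law can require arbitrarily many monotone unidimensional components.

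### Testing against hidden subtypes

Theorem 3 yields a test for every pattern with $n\ge2r+2$. Reject $\mathcal S_r$ unless one of its members matches the empirical joint alteration frequencies of all sets of at most four genes, with errors below $\kappa/2$. By Hoeffding's inequality, both error probabilities are at most $2n^4e^{-m\kappa^2/2}$.

For long, sparse patterns, the row and column sums of the data suffice. We combine them in a *margin test* (Methods), which attains the optimal order of sample size.

**Theorem 5.** *Let $0<\zeta<1/2$ and $r\ge1$.*

*(a) A test on $m$ patients with level $\zeta$ over $\mathcal S_r$ has power at most $\zeta+m(m-1)/(2r)$ against any pattern.*

*(b) Fix $\gamma\in(0,1]$, $\beta\in[0,1)$, $a\ge0$ and $b>0$, and consider the balanced patterns with $\alpha=a/n$ and $\delta=b/n$. There are constants $\varepsilon>0$ and $C$, depending only on $\gamma,\beta,a,b,\zeta$, with the following property. If $n\ge Cr$ and $m\ge C\sqrt r$, then the margin test with tolerance $\varepsilon$ has level at most $\zeta$ over $\mathcal S_r$ and power at least $1-\zeta$.*

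In this regime, a large number of subtypes can be ruled out with fewer patients than there are subtypes.

Row sums alone cannot achieve this. In a balanced pattern, always choosing $H=1$ leaves their law unchanged and gives a member of $\mathcal S_1$. The likelihood of the mutual exclusivity model in [2] depends on the row sums only, so its value cannot separate a pattern from burden.

## Discussion

The subtype number turns a general objection to mutual exclusivity analysis into a quantitative one. An explanation without interactions always exists. For the balanced patterns covered by Theorem 2(a), however, it must postulate a separate subtype for every gene. For any pattern, it must postulate at least $\lfloor n/2\rfloor$ subtypes. In the worst case, the size of the gene set thus matters qualitatively: three genes can be compatible with burden alone, and four cannot.

The results have limits. When $n\ge5$ and the condition of Theorem 2 fails, we have not determined $s$ in general, beyond $\lfloor n/2\rfloor\le s\le n$. Theorems 1 and 2 concern exact distributions, and their proofs use genotypes that are rare in real cohorts. The constants in the two tests are not optimized, we give no efficient algorithm for the first test, and we have not analyzed data. Finally, the tests keep their level under arbitrary monotone burden, but their power is proved only for the patterns defined above, whose parameters do not vary between patients.

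## Materials and Methods

### Moments of the two models

A polynomial is *multiaffine* if it has degree at most one in each variable. In a subtype model, conditional independence gives $Ef(Y)=Ef(X)$ for every multiaffine $f$.

In a pattern, uncovered patients have independent genes with rate vector $\alpha=(\alpha_g)$. Covered patients with $H=h$ have independent genes with rate vector $d+(1-\beta_h-d_h)e_h$, where $e_h$ is the $h$th unit vector. Hence, for multiaffine $f$,

$$Ef(Y)=(1-\gamma)f(\alpha)+\gamma\,[f(d)+Df(d)],\qquad D=\sum_g c_g\,\partial_g . \tag{2}$$

Applying (2) to $Y_g-d_g$ and $(Y_g-d_g)(Y_h-d_h)$ gives (1).

Within a subtype, $X$ lies in a *chain*, a set that is totally ordered under coordinatewise comparison. Conversely, any distribution on a finite chain in $[0,1]^n$ defines a subtype. The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, the law of $Y$ in a subtype is therefore a finite mixture of product laws from its chain. We may thus assume that all chains are finite.

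### Inequalities for subtype models

The first lemma combines Chebyshev's covariance inequality with the classical bound on the number of pairwise obtuse vectors.

**Lemma 1.** *Let $X$ be supported on $r$ finite chains, and let $\phi_1,\dots,\phi_{r+1}$ be nondecreasing real functions. Then $\operatorname{Cov}(\phi_g(X),\phi_h(X))\ge0$ for some $g\ne h$.*

*Proof.* Let $J$ label the chain and put $\omega_j=P(J=j)$, discarding chains of probability zero. On a chain, $(\phi_g(x)-\phi_g(x'))(\phi_h(x)-\phi_h(x'))\ge0$. Averaging over independent $x,x'$ shows that the covariance given $J$ is nonnegative. Hence

$$\operatorname{Cov}(\phi_g,\phi_h)\ge\langle\mu_g,\mu_h\rangle,\qquad \mu_g=\Bigl(\sqrt{\omega_j}\,\bigl(E[\phi_g\mid J=j]-E\phi_g\bigr)\Bigr)_j .$$

The $r+1$ vectors $\mu_g$ are orthogonal to $(\sqrt{\omega_j})_j$, so they lie in a space of dimension at most $r-1$. By Radon's theorem, $\sum u_g\mu_g=\sum v_h\mu_h$ for some probability vectors $u,v$ with disjoint supports. Then $\sum_{g,h}u_gv_h\langle\mu_g,\mu_h\rangle\ge0$, so $\langle\mu_g,\mu_h\rangle\ge0$ for some $g\ne h$. ∎

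Write $M=E\prod_iY_i$, $M_g=E\prod_{i\ne g}Y_i$ and $M_{gh}=E\prod_{i\ne g,h}Y_i$.

**Lemma 2.** *For a law in $\mathcal S_r$ with $r<n$, some pair $g\ne h$ satisfies $MM_{gh}\ge M_gM_h$.*

*Proof.* For $t>0$, define $M^t,M^t_g,M^t_{gh}$ by replacing each $Y_i$ with $X_i+t$. Reweight the law of $X$ by $\prod_i(X_i+t)/M^t$, which preserves its support. Under the new law, the nondecreasing functions $\phi_g=-1/(X_g+t)$ have covariances

$$\frac{M^tM^t_{gh}-M^t_gM^t_h}{(M^t)^2}.$$

By Lemma 1, one of these is nonnegative. Let $t\to0$ along a sequence on which the pair is constant. ∎

The next lemma uses the topological Radon theorem [10]: *every continuous map from a simplex with $r+2$ vertices to $\mathbb R^r$ takes the same value at two points that lie in disjoint faces.*

**Lemma 3.** *Given $r$ finite chains and nondecreasing real functions $z_0,\dots,z_{r+1}$, there are probability vectors $u,v$ with disjoint supports such that*

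$$\Bigl(\sum_iu_iz_i\Bigr)\Bigl(\sum_iv_iz_i\Bigr)\ge0\quad\text{on all the chains.}$$

*Proof.* List chain $j$ as $x^1\le\dots\le x^{N_j}$. Let $z_{ij}:\mathbb R\to\mathbb R$ interpolate the values $k\mapsto z_i(x^k)$ linearly, and be constant on either side of $[1,N_j]$. For $\varepsilon>0$ and a probability vector $u$, put

$$F_j(u,t)=\sum_iu_iz_{ij}(t)+\varepsilon t .$$

In $t$, this function is continuous and increases with slope at least $\varepsilon$. It therefore has a unique zero $\tau_j(u)$. This zero is Lipschitz in $u$, because the $z_{ij}$ are bounded.

The topological Radon theorem, applied to $(\tau_1,\dots,\tau_r)$, gives $u,v$ with disjoint supports and $\tau_j(u)=\tau_j(v)$ for all $j$. Thus $F_j(u,t)F_j(v,t)\ge0$ for all $j$ and $t$. Pairs of probability vectors with disjoint supports form a compact set. Let $\varepsilon\to0$ along a convergent subsequence, and evaluate at $t=1,\dots,N_j$. ∎

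### Margin test

Let $F$ be the distribution function of the row sum $K=\sum_gY_g$, and let $\hat F$ be its empirical version. Let $\rho(F)$ be the infimum of $\sup_k|F(k)-G(k)|$ over all mixed Poisson distribution functions $G$. With $k_g$ the number of patients altered in gene $g$, put

$$\hat S=\sum_g\binom{k_g}{2}\Big/\binom m2 .$$

This is a collision statistic, as used in distribution testing [11]. The margin test with tolerance $\varepsilon$ rejects $\mathcal S_r$ if

$$\rho(\hat F)>2\varepsilon\qquad\text{and}\qquad \hat S<\frac{\varepsilon^2}{8r}.$$

We use two classical inequalities. A sum of independent Bernoulli variables with means $x_g$ is within total variation distance $\sum_gx_g^2$ of the Poisson law with the same mean [12]. Also, $P(\sup_k|\hat F(k)-F(k)|>\varepsilon)\le2e^{-2m\varepsilon^2}$ [13].

**Lemma 4.** *For $m\ge2$ and any $\varepsilon>0$, the level of the margin test over $\mathcal S_r$ is at most*

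$$\max\left\{2e^{-2m\varepsilon^2},\ \frac{32(r+2m)}{m(m-1)\varepsilon^2}\right\}.$$

*Proof.* If $\rho(F)\le\varepsilon$, rejection requires $\sup_k|\hat F(k)-F(k)|>\varepsilon$, which gives the first bound.

Suppose that $\rho(F)>\varepsilon$, and put $\psi(x)=\min(1,\|x\|_2^2)$. Applying [12] given $X$ shows that $E\psi(X)\ge\rho(F)>\varepsilon$. Split each subtype of probability $\omega_j>0$ at random into $\lceil r\omega_j\rceil$ equally likely copies. This gives at most $2r$ labels, each of probability at most $1/r$. Let $I_{ii'}$ indicate that patients $i$ and $i'$ have the same label and share an altered gene.

Rate vectors $x,x'$ with the same label are comparable, so

$$\langle x,x'\rangle\ge\min(\|x\|_2^2,\|x'\|_2^2)\ge\psi(x)\psi(x').$$

Two such patients share an altered gene with probability

$$1-\prod_g(1-x_gx'_g)\ge1-e^{-\langle x,x'\rangle}\ge\tfrac12\psi(x)\psi(x').$$

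By the Cauchy–Schwarz inequality,

$$q:=EI_{12}\ge\frac12\sum_j\bigl(E[\psi(X)\,\mathbf 1\{\text{label}=j\}]\bigr)^2\ge\frac{\varepsilon^2}{4r}.$$

Moreover, $E[I_{12}I_{13}]\le q/r$, since patient 3 must have the label of patient 1. Hence $Z=\sum_{i<i'}I_{ii'}$ has mean $\binom m2q$ and variance at most $\binom m2q(1+2m/r)$.

Because $\hat S\ge Z/\binom m2$, rejection implies $Z<EZ/2$. By Chebyshev's inequality, this has probability at most $4(1+2m/r)/\bigl(\binom m2q\bigr)$, which gives the second bound. ∎

## Supporting Information

### Text S1. Proofs of the main results

**Proof of Theorem 2.** Fix $g\ne h$. Put

$$R=\prod_{i\ne g,h}Y_i,\qquad \bar\alpha=(1-\gamma)\prod_{i\ne g,h}\alpha_i,\qquad \bar d=\gamma\prod_{i\ne g,h}d_i .$$

By (2),

$$ER=\bar\alpha+\bar d\sigma_{gh},\qquad E[R(Y_g-d_g)]=\bar dc_g-\bar\alpha\Delta_g,\qquad E[R(Y_g-d_g)(Y_h-d_h)]=\bar\alpha\Delta_g\Delta_h .$$

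The expression $ER\cdot E[RY_gY_h]-E[RY_g]E[RY_h]$ is unchanged when constants are subtracted from $Y_g$ and $Y_h$. Therefore

$$MM_{gh}-M_gM_h=(\bar\alpha+\bar d\sigma_{gh})\bar\alpha\Delta_g\Delta_h-(\bar dc_g-\bar\alpha\Delta_g)(\bar dc_h-\bar\alpha\Delta_h)=\bar d^{\,2}c_gc_h(\Phi_{gh}-1).$$

If all $\Phi_{gh}<1$, Lemma 2 excludes every $r<n$, so $s=n$.

Now let the pattern be balanced. If $\alpha=0$ or $\gamma=1$, then $\Phi=0$. Otherwise, put $x=\alpha/d\in(0,1)$. Using $\lambda c/d=1-x$ and $\lambda x=n\eta(1-x)$, we obtain

$$\frac{\gamma\,\Phi}{1-\gamma}=\eta^2n^2x^{n-4}(1-x)^2+\eta\,n(n-2)x^{n-3}(1-x)^2+2\eta\,nx^{n-3}(1-x). \tag{3}$$

For fixed parameters, (3) tends to zero as $n\to\infty$, which proves (b).

For (a), note that a binomial probability of $k$ successes in $N$ trials is at most $1/2$ when $0<k<N$. Indeed, the product of its two neighbors, divided by its square, equals $k(N-k)/[(k+1)(N-k+1)]\ge1/4$. The neighbors therefore sum to at least the probability itself. For $n\ge4$, it follows that

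$$\tbinom{n-2}{2}x^{n-4}(1-x)^2\le1,\qquad \tbinom{n-1}{2}x^{n-3}(1-x)^2\le\tfrac12,\qquad (n-2)x^{n-3}(1-x)\le\tfrac12 .$$

So (3) is at most

$$\frac{2n^2\eta^2}{(n-2)(n-3)}+\frac{n\eta}{n-1}+\frac{n\eta}{n-2}\le16\eta^2+\frac{10}{3}\eta<4\eta(1+4\eta).$$

Under the assumption of (a), this gives $\Phi<1$. ∎

**Proof of Theorem 1.** In (a), every pair $g,h$ leaves out a gene with $\alpha_i=0$. Thus all $\Phi_{gh}=0$, and Theorem 2 applies.

In (b), the errors act on gene $g$ by a $2\times2$ matrix of determinant $1-\alpha_g-\beta_g>0$. The tensor product of these matrices is invertible. The observed laws therefore agree exactly when the laws of the true alterations agree, and (a) applies to the error-free pattern. ∎

**Proof of Theorem 3.** Take a law in $\mathcal S_r$, represented by $r$ finite chains. Choose disjoint sets $A$ and $B$ of $r+1$ genes each. We construct a multiaffine $f$ that is nonnegative on the chains and has negative mean under the pattern.

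First, apply Lemma 3 to the constant $1$ and the functions $(x_g-\alpha_g)/\Delta_g$ for $g\in A$. We obtain convex combinations $U,V$ with disjoint supports and $UV\ge0$ on the chains. At least one of them omits the constant and so vanishes at $\alpha$. Thus

$$U(\alpha)V(\alpha)=0,\qquad U(d)=V(d)=1,\qquad DU\le\nu,\quad DV\le\nu .$$

Second, put $t=2+2\nu$. Apply Lemma 3 to the constant $-1$ and the functions $-1+t(x_g-d_g)/c_g$ for $g\in B$. We obtain $U',V'$ with disjoint supports and $U'V'\ge0$ on the chains. Again one of them omits the constant. Its image under $D$ is $t$, and that of the other is nonnegative. Thus

$$U'(d)=V'(d)=-1,\qquad DU'+DV'\ge t .$$

The four factors of $f=UVU'V'$ involve disjoint sets of genes. So $f$ is multiaffine of degree at most four, and the subtype model gives $Ef(Y)=Ef(X)\ge0$. On the other hand,

$$f(\alpha)=0,\qquad f(d)=1,\qquad Df(d)=DU+DV-DU'-DV'\le2\nu-t=-2 .$$

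By (2), the pattern gives $Ef(Y)\le-\gamma$.

The sum of the absolute coefficients is at most $2/\min_g\Delta_g$ for each of $U,V$, and at most $3t/\min_gc_g$ for each of $U',V'$. For $f$ it is therefore at most $\gamma/\kappa$. Hence the means of some monomial of $f$ under the two laws differ by at least $\kappa$. For $n\ge4$, taking $r=\lfloor n/2\rfloor-1$ gives $s\ge\lfloor n/2\rfloor$. For $n\le3$, this bound is trivial. ∎

**Proof of Proposition 4.** Up to a constant, a nondecreasing function is a nonnegative combination of indicators of increasing sets. It suffices to treat two nonconstant indicators $f_1,f_2$ of this kind and a nonempty event $\mathcal E$ on the other genes. There are finitely many such triples.

Given $\mathcal E$, the genes on which $f_1$ and $f_2$ are defined follow a mixture of product laws. Class $0$ consists of the uncovered patients and has rates $\alpha_g\in(0,1)$. Class $h\ge1$ consists of the covered patients with $H=h$, and all its rates are strictly larger. The conditional weights $\omega_1,\dots,\omega_n$ of the covered classes tend to zero with $\gamma$.

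Suppose that $f_1$ and $f_2$ both depend on some gene $g$. In class $0$, their covariance given $Y_g$ is nonnegative by Harris' inequality [14]. Their conditional means are strictly increasing in $Y_g$. Their covariance in class $0$ is therefore positive, and by continuity it is positive in the mixture for small $\gamma$.

Otherwise, $f_1$ and $f_2$ are independent within each class. Put $a_h=E_hf_1-E_0f_1$ and $b_h=E_hf_2-E_0f_2$, which lie in $(0,1]$ for $h\ge1$. The covariance is

$$\sum_{h\ge1}\omega_ha_hb_h-\Bigl(\sum_{h\ge1}\omega_ha_h\Bigr)\Bigl(\sum_{h\ge1}\omega_hb_h\Bigr).$$

It is nonnegative once $\sum_{h\ge1}\omega_h\le\min_{h\ge1}b_h$. This proves conditional association.

Next, consider an exchangeable law on three genes that gives probability $p_k>0$ to each genotype with $k$ alterations. Conditional association implies

$$p_1^2\le p_0p_2,\qquad p_2^2\le p_1p_3 . \tag{4}$$

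Whenever (4) holds, we can put $t=p_2/p_1$ and write

$$p_k=\frac{p_1^2}{p_2}\,t^k+\Bigl(p_0-\frac{p_1^2}{p_2}\Bigr)\mathbf 1\{k=0\}+\Bigl(p_3-\frac{p_2^2}{p_1}\Bigr)\mathbf 1\{k=3\}.$$

This is a mixture of product laws with common rates $t/(1+t)$, $0$ and $1$, so it lies in $\mathcal S_1$. This settles $n=3$.

For $n=4$, both conditional laws of the first three genes given $Y_4$ are exchangeable and satisfy (4). Taking $Y_4$ as the subtype gives $s\le2$, and Theorem 3 gives equality. ∎

The three-gene example in the Results has $(p_0,p_1,p_2,p_3)\approx(0.5832,\,0.1105,\,0.02619,\,0.006717)$. These values satisfy (4), so $s=1$.

**Proof of Theorem 5.** (a) Draw genes $h_1,\dots,h_r$ independently from $w$. Define a member of $\mathcal S_r$ with equally likely subtypes, in which subtype $j$ follows the pattern with $H=h_j$.

With probability at least $1-\binom m2/r$, the $m$ patients have distinct subtypes. On this event, after averaging over $h_1,\dots,h_r$, the data have exactly the law of $m$ patients from the pattern. The averaged null law is therefore within total variation distance $\binom m2/r$ of the alternative. The test rejects with probability at most $\zeta$ under the averaged null law, which proves (a).

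(b) Put $\ell=a+b(1-\beta)>a$. As $n\to\infty$, the distribution function $F_n$ of $K$ converges uniformly to a limit $F_\infty$. The limit is Poisson($a$) with probability $1-\gamma$. Otherwise, it is the sum of independent Poisson($\ell$) and Bernoulli($1-\beta$) variables.

We show that $\rho(F_\infty)>0$, using the moment-problem device of a polynomial with double roots (compare [15]). For $u>0$, let

$$\varphi(t)=(t-a)^2(t-\ell-u)^2=\sum_{k=0}^4\varphi_kt^k,\qquad \Lambda(F)=\sum_{k=0}^4\varphi_k\,k!\,P_F(K=k).$$

The linear functional $\Lambda$ is Lipschitz in the supremum distance between distribution functions. It equals $e^{-t}\varphi(t)\ge0$ on Poisson($t$), so it is nonnegative on all mixed Poisson laws. On Poisson($t$) shifted by one, it equals $e^{-t}\varphi'(t)$. Hence

$$\Lambda(F_\infty)=\gamma e^{-\ell}\left[\beta\varphi(\ell)+(1-\beta)\varphi'(\ell)\right]=-2\gamma e^{-\ell}(1-\beta)(\ell-a)^2u+O(u^2).$$

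This is negative for small $u$, so $\rho(F_\infty)>0$.

Take $\varepsilon=\rho(F_\infty)/4$. For large $n$ we have $\rho(F_n)>3\varepsilon$, so the first rejection condition fails with probability at most $2e^{-2m\varepsilon^2}$.

Each gene is altered with probability at most $(a+b+1)/n$. Therefore

$$E\hat S=\sum_gP(Y_g=1)^2\le\frac{(a+b+1)^2}{n}.$$

By Markov's inequality, the second rejection condition fails with probability at most $8r(a+b+1)^2/(n\varepsilon^2)$.

For $n\ge Cr$ and $m\ge C\sqrt r$, these two failure probabilities and the bound of Lemma 4 tend to zero as $C\to\infty$, uniformly in $r\ge1$. This proves (b). ∎

## References

1. Vandin F, Upfal E, Raphael BJ (2012) De novo discovery of mutated driver pathways in cancer. *Genome Res* 22: 375–385.
2. Szczurek E, Beerenwinkel N (2014) Modeling mutual exclusivity of cancer mutations. *PLoS Comput Biol* 10: e1003503.
3. Canisius S, Martens JWM, Wessels LFA (2016) A novel independence test for somatic alterations in cancer shows that biology drives mutual exclusivity but chance explains most co-occurrence. *Genome Biol* 17: 261.
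4. van de Haar J, Canisius S, Yu MK, Voest EE, Wessels LFA, et al. (2019) Identifying epistasis in cancer genomes: a delicate affair. *Cell* 177: 1375–1383.
5. Ballico E, Bernardi A (2013) Tensor ranks on tangent developable of Segre varieties. *Linear Multilinear Algebra* 61: 881–894.
6. Montúfar GF, Morton J (2015) When does a mixture of products contain a product of mixtures? *SIAM J Discrete Math* 29: 321–347.
7. Rosenbaum PR (1984) Testing the conditional independence and monotonicity assumptions of item response theory. *Psychometrika* 49: 425–435.
8. Holland PW, Rosenbaum PR (1986) Conditional association and unidimensionality in monotone latent variable models. *Ann Stat* 14: 1523–1543.
9. Ligtvoet R (2022) Incomplete tests of conditional association for the assessment of model assumptions. *Psychometrika* 87: 1214–1237.
10. Bajmóczy EG, Bárány I (1979) On a common generalization of Borsuk's and Radon's theorem. *Acta Math Acad Sci Hungar* 34: 347–350.
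11. Goldreich O, Ron D (2000) On testing expansion in bounded-degree graphs. *Electronic Colloquium on Computational Complexity*, TR00-020.
12. Le Cam L (1960) An approximation theorem for the Poisson binomial distribution. *Pacific J Math* 10: 1181–1197.
13. Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann Probab* 18: 1269–1283.
14. Harris TE (1960) A lower bound for the critical probability in a certain percolation process. *Proc Cambridge Philos Soc* 56: 13–20.
15. Lindsay BG (1989) Moment matrices: applications in mixtures. *Ann Stat* 17: 722–740.
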